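# Minimax Rates for Geometry-Aware Optimization When Gradient Noise Varies across Layers and over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Muon update each layer of a network through a linear minimization oracle (LMO). Hao et al. (2025) observed that gradient noise differs between layers and drifts during training, and they designed LANTON to exploit this. Their convergence theorem, however, uses one fixed noise bound per layer, and its smoothness assumption excludes interaction between layers.

We determine the optimal nonconvex rate, up to logarithms, for every schedule of noise levels indexed by layer and time, allowing the layers to interact. The rate is given by a shortest-path problem on the time axis. An LMO method attains it without knowing the schedule. A matching lower bound holds for all randomized algorithms on sufficiently large spectral-norm layers. The order of the noise levels matters: permuting the rounds can change the optimal rate by a factor of order $\sqrt T$. Under the assumptions of Hao et al., a variant of the method improves their bound in its dependence on dimension, noise heterogeneity and confidence.

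## 1 Introduction

Geometry-aware optimizers give each layer its own norm and move it in the corresponding steepest-descent direction (Jordan et al., 2024; Pethick et al., 2025). LANTON (Hao et al., 2025) also rescales each layer's learning rate by a running noise estimate. Let layer $\ell$ have smoothness constant $L_\ell$ and noise bound $\bar\sigma_\ell$, let $\bar L=\sum_\ell L_\ell$, and let $\Delta$ be the initial gap. Theorem 5.3 of Hao et al. bounds the sum of the layerwise dual gradient norms, averaged over $T$ iterates, by a multiple of

$$
\frac{\sqrt{C_2}(\sum_\ell\bar\sigma_\ell)^2}{\sqrt{\Delta\bar LT}}+\frac{C_2^{3/2}}{C_1}\sqrt{\log\frac T\delta}\left(\sqrt{\frac{\Delta\bar L}T}+\Big(\sum_\ell\bar\sigma_\ell\Big)^{1/2}\Big(\frac{\Delta\bar L}T\Big)^{1/4}\right) \tag{1}
$$

with probability $1-\delta$. Here $C_1$ and $C_2\ge1$ are norm-equivalence constants.

This bound charges every round at the worst noise level. Its smoothness assumption also forces the objective to be a sum of single-layer functions (see Section 5). Removing both restrictions creates a new difficulty. Progress in one layer can produce a gradient in another at a time when that layer is too noisy to measure. We ask what rate is then possible, and whether it can be reached without knowing the future noise.

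Our contributions are as follows.

- We define a quantity $\mathcal E_T$ for every layer-by-time noise schedule, and give an LMO method that reaches accuracy $\tilde O(\mathcal E_T)$ for interacting layers (Theorem 5.3). The noise may change arbitrarily between rounds and may depend on the trajectory.
- We prove a matching lower bound for every deterministic schedule, even for algorithms that know it in advance (Theorem 5.4). No formula based only on each layer's distribution of noise levels can describe the optimal rate (Proposition 5.5).
- For the assumptions and the criterion of Hao et al., we improve (1) and show that the new leading term is optimal up to the fourth root of a logarithm (Theorem 5.6).

## 2 Related Work

One line of work studies LMO methods under a fixed noise bound. Pethick et al. (2025) treat general norms, and Riabinin et al. (2025) treat layerwise smoothness. For one matrix with smaller dimension $r$, Zhang and Lin (2026) and Hübler et al. (2026) obtain the tight finite-variance rate $(r\Delta L\sigma^2/T)^{1/4}$, together with heavy-tailed extensions. The factor $r^{1/4}$ in our bounds is therefore known for one layer and constant noise. Sums of the form $\sum_\ell L_\ell^{1/3}\sigma_\ell^{2/3}$ occur in the AdaGrad lower bound of Jiang et al. (2024).

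A second line lets the quality of the oracle change over time. Zhang et al. (2022) adapt a scalar step size to a variance sequence of bounded total variation, and leave coordinatewise methods and iterate-dependent noise open. Condat and Richtárik (2026) design step sizes for a prescribed variance sequence. Closest in spirit is Tyurin (2024), who describes the optimal time under arbitrary worker speeds by cutting time into intervals. There, every interval buys the same decrease of the objective. Here an interval's value depends on which layers are noisy in it, and the cuts must be optimized jointly.

Our lower bound builds on the chains of Carmon et al. (2020) and Arjevani et al. (2023). Hiding each link in a block of random coordinates follows Jin (2026). The cyclic placement of blocks in a matrix and the sampling of one row per call follow Zhang and Lin (2026). We add links of unequal heights spread over different layers, and we control information that leaks through noiseless layers.

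## 3 Preliminaries

We minimize a differentiable function $f$ of $X=[X^1,\dots,X^p]$, where $X^\ell\in\mathbb R^{m_\ell\times n_\ell}$. We write $f^*=\inf f$ and fix $\Delta>0$ with $f(X_1)-f^*\le\Delta$. The constants $L_\ell>0$ and the noise levels $\sigma_t^\ell\ge0$ are specified in Assumptions 5.1 and 5.2.

**Notations.** Layer $\ell$ has norm $\|\cdot\|_{(\ell)}$ and dual norm $\|\cdot\|_{(\ell)*}$. Stationarity is measured by
$$\Gamma(X)=\sum_\ell\|\nabla_\ell f(X)\|_{(\ell)*}.$$
Fix constants with $C_{1,\ell}\|A\|_{(\ell)*}\le\|A\|_F\le C_{2,\ell}\|A\|_{(\ell)*}$, and put $r_\ell=(C_{2,\ell}/C_{1,\ell})^2$. One can take $r_\ell=1$ for a Euclidean norm and $r_\ell=\min\{m_\ell,n_\ell\}$ for a multiple of the spectral norm. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Linear Minimization Oracle.** In layer $\ell$, $\mathrm{LMO}(B)$ minimizes $\langle B,O\rangle$ over $\|O\|_{(\ell)}\le1$. The minimum equals $-\|B\|_{(\ell)*}$.

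**The Price of a Hidden Gradient.** For $\epsilon>0$ and $z\in[0,\infty]^p$, define
$$c(\epsilon,z)=\epsilon\cdot\inf\Big\{\lambda\ge0:\ \sum_\ell\min\{\lambda L_\ell,z_\ell\}\ge\epsilon\Big\},\qquad\inf\emptyset=\infty .$$
Informally, this is the function value needed to support a gradient of total size $\epsilon$ whose $\ell$th part is at most $z_\ell$. The price is nonincreasing in $z$ and satisfies
$$c(\epsilon,z)\ge c(\epsilon,\infty)=\epsilon^2/\bar L,\qquad c(\vartheta\epsilon,\vartheta z)=\vartheta^2c(\epsilon,z)\quad(\vartheta>0). \tag{2}$$
In particular, $c(\vartheta\epsilon,z)\le\vartheta^2c(\epsilon,z)$ for $\vartheta\le1$.

**The Rate of a Schedule.** For a set $J$ of rounds, define the resolution vector $\rho(J)$ by
$$\rho_\ell(J)=\min\left\{\min_{t\in J}\sigma_t^\ell,\ \sqrt{\frac{r_\ell}{\sum_{t\in J}(\sigma_t^\ell)^{-2}}}\right\}.$$
We set $\rho_\ell(J)=\infty$ if $J$ is empty, and $\rho_\ell(J)=0$ if $\sigma_t^\ell=0$ for some $t\in J$. A *cutting* is a sequence of integers $0=t_0<\dots<t_K=T+1$. Its *gaps* are $J_i=\{t:t_{i-1}<t<t_i\}$. Define
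$$\mathcal E_T=\sup\Big\{\epsilon>0:\ \sum_{i=1}^Kc\big(\epsilon,\rho(J_i)\big)\le\Delta\ \text{ for some cutting}\Big\}. \tag{3}$$
We call the values $\epsilon$ in this set *feasible*. Testing feasibility is a shortest-path problem on $\{0,\dots,T+1\}$. Cutting at every round and using (2) gives
$$\sqrt{\Delta\bar L/(T+1)}\le\mathcal E_T\le\sqrt{\Delta\bar L}. \tag{4}$$

## 4 Our Method

Fix $\delta\in(0,1)$ and let $\Lambda=\log(4pT^2/\delta)$. The method keeps a target $\epsilon$, a price $\pi$, and a window $W^\ell$ of rounds for each layer. To *restart* means to empty all windows and set $\pi=\epsilon^2/\bar L$. Unless they are assigned below, $X_{t+1}=X_t$ and $\hat X_t=\hat X_{t-1}$.

**Algorithm 1.** Set $\hat X_0=X_1$ and $\epsilon=\frac12\sqrt{\Delta\bar L}$, and restart. For $t=1,\dots,T$:

1. **Noise level.** If the current levels are known, set $s_t^\ell=\sigma_t^\ell$. Otherwise draw $\lceil4\kappa\Lambda\rceil$ pairs $(G_{t,j},\tilde G_{t,j})$ of stochastic gradients at $X_t$, with $\kappa$ from Assumption 5.2, and set $s_t^\ell=2\kappa\max_j\|G_{t,j}^\ell-\tilde G_{t,j}^\ell\|_{(\ell)*}$.
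2. **Estimate.** Draw a fresh stochastic gradient $G_t$ at $X_t$ and add $t$ to every window. In layer $\ell$, let $v^*$ minimize $s_v^\ell$ over $W^\ell$, and let $V=\sum_{v\in W^\ell}(s_v^\ell)^{-2}$. Let $(B_t^\ell,e_t^\ell)$ be whichever of
$$\big(G_{v^*}^\ell,\ s_{v^*}^\ell\big),\qquad\Big(\frac1V\sum_{v\in W^\ell}\frac{G_v^\ell}{(s_v^\ell)^2},\ 6\sqrt{\frac{\Lambda r_\ell}V}\Big)$$
has the smaller second entry. Use the first pair if $s_{v^*}^\ell=0$.
3. **Learning rates.** Set $a_t^\ell=(\|B_t^\ell\|_{(\ell)*}-e_t^\ell)_+$ and $\eta_t^\ell=a_t^\ell/L_\ell$.
4. **Move, wait or report.**
   - If $\sum_\ell(a_t^\ell)^2/L_\ell\ge\pi$, *move*: set $X_{t+1}^\ell=X_t^\ell+\eta_t^\ell\,\mathrm{LMO}(B_t^\ell)$ for all $\ell$, and restart.
   - Otherwise set $\pi=c(\epsilon,e_t)$. If now $\pi>\Delta$, *report*: set $\hat X_t=X_t$, halve $\epsilon$, and restart.

**Algorithmic Framework.** The number $e_t^\ell$ is a confidence radius, and $a_t^\ell$ is a certified slope. The price rises while the method waits, so a long wait must be repaid by a large decrease of $f$. When the price exceeds the whole budget $\Delta$, the current point is nearly stationary.

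**A Local Rule for Separable Objectives.** When layers do not interact, step 4 can be replaced by the following *local rule*: whenever $a_t^\ell\ge e_t^\ell$, layer $\ell$ takes its step and empties its own window. This rule does not use $\Delta$.

**Comparison with Other Optimizers.** Estimating noise from gradient differences in the dual norm is taken from Hao et al. (2025). Sampling until a gradient is significant goes back to the norm test of Byrd et al. (2012); Naganuma et al. (2026) choose batch sizes from dual-norm noise scales. The new ingredient is the rising price, which coordinates layers that become measurable at different times.

## 5 Analysis

**Assumption 5.1.** For all $X$ and $D$,
$$f(X+D)\le f(X)+\langle\nabla f(X),D\rangle+\sum_\ell\frac{L_\ell}2\|D^\ell\|_{(\ell)}^2 .$$

Hao et al. assume instead that
$$\|\nabla_\ell f(X)-\nabla_\ell f(Y)\|_{(\ell)*}\le L_\ell\|X^\ell-Y^\ell\|_{(\ell)}\quad\text{for all }X,Y,\ell. \tag{5}$$
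Taking $X^\ell=Y^\ell$ shows that $\nabla_\ell f$ then depends only on $X^\ell$. Hence $f=\sum_\ell f_\ell(X^\ell)$, where $f_\ell$ is $L_\ell$-smooth. So (5) implies Assumption 5.1, which also permits interaction.

**Assumption 5.2.** Given the past, the stochastic gradients drawn in round $t$ are i.i.d. and unbiased. They satisfy $\|G^\ell-\nabla_\ell f(X_t)\|_{(\ell)*}\le\sigma_t^\ell$ almost surely, where $\sigma_t^\ell$ is determined by the past. One of two cases holds.

- *Known levels.* The algorithm is told $\sigma_t^\ell$ at the start of round $t$. Put $\chi=1$.
- *Unknown levels.* It is told only a number $\kappa\ge1$ such that the conditional mean of $\|G^\ell-\nabla_\ell f(X_t)\|_{(\ell)*}$ is at least $\sigma_t^\ell/\kappa$. Put $\chi=4\kappa$.

The first case uses one gradient per round and needs no lower bound on the noise. The second uses $O(\kappa\Lambda)$ gradients per round. It follows from the almost-sure two-sided bound of Hao et al., with $\sigma_t^\ell=\bar\sigma_\ell$.

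Our main result consists of the next two theorems.

**Theorem 5.3 (Upper bound).** Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\Gamma(\hat X_t)\le192\,\chi\sqrt\Lambda\,\lceil\log_4(t+1)\rceil\,\mathcal E_t\qquad\text{for all }t\le T .$$
Here $\mathcal E_t$ is computed from the realized levels of the first $t$ rounds.

**Theorem 5.4 (Lower bound).** Fix $T$, $k$, $\Delta$, the constants $L_\ell$, integers $r_\ell\ge1$, and any deterministic schedule $(\sigma_t^\ell)$. Put
$$N_0=20(T+1)+11\log(10p),\qquad d_\ell=\lceil N_0/r_\ell\rceil .$$
Let layer $\ell$ be $\mathbb R^{r_\ell\times n_\ell}$ with the spectral norm, where $n_\ell\ge d_\ell\max\{r_\ell,T+1\}$. There is a distribution over objectives and unbiased gradient oracles with the following properties.

1. Assumption 5.1 holds, $f(0)-f^*\le\Delta$, and the nuclear norm of the noise in layer $\ell$ and round $t$ lies in $[\sigma_t^\ell/3,\sigma_t^\ell]$ almost surely.
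2. Consider any randomized algorithm that knows the schedule, observes $k$ independent stochastic gradients at one point $X_t$ per round, and outputs $X_{T+1}$. With probability at least $0.9$,
$$\min_{t\le T+1}\Gamma(X_t)\gtrsim\mathcal E_T/\sqrt k .$$

The dimension condition covers Euclidean layers ($r_\ell=1$) and large square matrices. The two theorems match within a factor $O(\sqrt\Lambda\log(T+1))$ for known levels. For unknown levels and any fixed $\kappa\ge3$, they match within $O(\Lambda\log(T+1))$.

To make (3) more explicit, define
$$S_T=\frac1T\sum_{t=1}^T\sum_{\ell=1}^p\big(r_\ell L_\ell(\sigma_t^\ell)^2\big)^{1/3}.$$

**Proposition 5.5.**

(a) For every schedule, $\mathcal E_T\le\sqrt{\Delta\bar L/T}+(\Delta/T)^{1/4}S_T^{3/4}$.

(b) Take two Euclidean layers with $L_1=L_2=L$, and let $2\tau$ divide $T$. In each phase of $\tau$ rounds, one layer has level $0$ and the other has level $\sigma$. The roles swap after every phase. Then
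$$\mathcal E_T\asymp\sqrt{\frac{L\Delta}T}+\min\left\{\sqrt{\frac{\tau L\Delta}T},\ \Big(\frac{L\Delta\sigma^2}T\Big)^{1/4}\right\}.$$

The schedules in (b) are permutations of one another. For large $\sigma$, their optimal rates range from $\sqrt{L\Delta/T}$ to $\sqrt{L\Delta}$, the whole range allowed by (4). This effect requires interaction. Under (5), each layer can run exact descent in its $T/2$ noiseless rounds, which gives $O(\sqrt{L\Delta/T})$ for every $\tau$.

Finally, we return to the smoothness assumption and the criterion of Hao et al.

**Theorem 5.6.** Under (5) and Assumption 5.2, with probability at least $1-\delta$, the local rule satisfies
$$\frac1T\sum_{t=1}^T\Gamma(X_t)\le5\sqrt{\frac{\Delta\bar L}T}+9\sqrt\chi\,\Big(\frac{\Lambda\Delta}T\Big)^{1/4}S_T^{3/4}. \tag{6}$$
Conversely, let the levels be constants $\bar\sigma_\ell>0$ and let $T$ be sufficiently large. Then Theorem 5.4 holds for objectives satisfying (5), with $\mathcal E_T$ replaced by $(\Delta/T)^{1/4}S_T^{3/4}$.

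To compare (6) with (1), take known levels $\sigma_t^\ell=\bar\sigma_\ell$. Hölder's inequality gives
$$S_T^{3/4}\le\sqrt{C_2/C_1}\ \bar L^{1/4}\Big(\sum_\ell\bar\sigma_\ell\Big)^{1/2}.$$
Thus the first term of (1) disappears, and the deterministic term loses its dimensional and logarithmic factors. In the noise term, $C_2^{3/2}C_1^{-1}\sqrt{\log(T/\delta)}$ becomes $\sqrt{C_2/C_1}\,\Lambda^{1/4}$. The further gain from Hölder's inequality is unbounded. For two Euclidean layers with $(L_\ell,\bar\sigma_\ell)=(1,h)$ and $(h^2,1)$, it is of order $h^{-1/2}$ as $h\to0$.

### 5.1 Proof Outline

Write $M=6\chi\sqrt\Lambda\ge1$ and $\epsilon_j=2^{-j}\sqrt{\Delta\bar L}$. The first lemma validates the confidence radii.

**Lemma 5.7.** In the setting of Theorem 5.3 or of (6), with probability at least $1-\delta$, the following hold after step 3 for all $t$ and $\ell$:
$$\|\nabla_\ell f(X_t)\|_{(\ell)*}\le a_t^\ell+2e_t^\ell,\qquad e_t^\ell\le M\rho_\ell(W^\ell).$$
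On the same event, a move decreases $f$ by at least $\frac12\sum_\ell(a_t^\ell)^2/L_\ell$. Under the local rule, a step in layer $\ell$ decreases $f_\ell$ by at least $(a_t^\ell)^2/(2L_\ell)$.

The second lemma explains the reporting rule. As the price passes each scale, the absence of a move bounds the layers whose ratio of gradient to smoothness lies at that scale.

**Lemma 5.8.** On the event of Lemma 5.7, a point reported while the target is $\epsilon_j$ satisfies $\Gamma\le(8j+3)\epsilon_j$.

To prove Theorem 5.3, we use the algorithm's own restarts as a cutting. The decrease of $f$ pays for its gaps, which shows that a multiple of the current target is feasible in (3).

For Theorem 5.4, we turn a nearly optimal cutting into a chain with one link per gap. Link $i$ is hidden in the layers that are noisy during $J_i$. The layers carrying link $i-1$ may be noiseless at that time, and their gradients can reveal information about link $i$. We arrange for this leak to be one linear measurement of each hidden vector per round, and we show that it is harmless. Full proofs are in the appendices.

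## 6 Conclusion

The quantity (3) gives the optimal rate, up to logarithms, when noise varies across interacting layers and over time. In the separable case, (6) improves the guarantee of LANTON.

These guarantees concern new update rules, which need the individual $L_\ell$ and which we have not tested empirically. For interacting layers, the upper bound applies to the reported points $\hat X_t$ and not to all query points. The lower bound covers large spectral and Euclidean layers, but not the sign geometry. Its oracle returns no function values and is not required to be the gradient of a sample loss.

## A Technical Lemmas

Unmarked norms in this section are Euclidean. The first lemma uses the hyperbolic-cosine argument of Pinelis (1994).

**Lemma A.1.** Let $Y_1,\dots,Y_T$ be martingale differences with $\|Y_t\|\le b_t$, where $b_t$ is predictable. Put $V_{u,t}=\sum_{v=u}^tb_v^2$. With probability at least $1-2T^2\exp(-\Lambda)$,
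$$\Big\|\sum_{v=u}^tY_v\Big\|\le6\sqrt{\Lambda V_{u,t}}\qquad\text{for all }u\le t\le T\text{ with }b_u>0 .$$

*Proof.* Suppose $\mathbb EY=0$ and $\|Y\|\le b$. Then $\|x+Y\|^2\le\|x\|^2+b^2+2\langle x,Y\rangle$, where $\langle x,Y\rangle$ is centered and bounded in modulus by $b\|x\|$. Since $y\mapsto\cosh\sqrt y$ is increasing and convex,
$$\mathbb E\cosh\|x+Y\|\le\tfrac12\big[\cosh(\|x\|+b)+\cosh(\|x\|-b)\big]\le\exp(b^2/2)\cosh\|x\| .$$

Fix $u\le v$. On the event $V_{u,v}>0$, put $\vartheta=\sqrt{\Lambda/(2V_{u,v})}$, which is known before $Y_v$. The process
$$\cosh\big(\vartheta\|Y_v+\dots+Y_t\|\big)\exp(-\vartheta^2V_{v,t}/2),\qquad t\ge v-1,$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $\exp(\Lambda)/2$ except with probability $2\exp(-\Lambda)$. In that case,
$$\|Y_v+\dots+Y_t\|\le2\Lambda/\vartheta=\sqrt{8\Lambda V_{u,v}}\qquad\text{whenever }V_{u,t}\le4V_{u,v}.$$
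Take a union bound over $(u,v)$.

Now split $[u,t]$ into pieces starting at $v_1=u<v_2<\cdots$, where $v_{j+1}$ is the first $v$ with $V_{u,v}>4V_{u,v_j}$. The bounds for the pieces form a geometric sum, which is at most $2\sqrt{8\Lambda V_{u,t}}$. ∎

**Lemma A.2.** Split $N=rd\ge20(T+1)$ indices into $r$ rows of size $d$. Let $u=Z/3$, where $Z\sim\mathcal N(0,I_N)$ is conditioned on $\|Z\|_\infty\le3$. Let $n\le T$, and let $m_1,\dots,m_n\in[0,1]$ be deterministic with $k\sum_tm_t^2\le r/100$.

In round $t\le n$, a randomized player chooses $y_t\in\mathbb R^N$ and $b_t\in[-1,1]^N$. It observes $\langle y_t,u\rangle$ and $k$ independent samples. A sample is a uniformly random row, together with independent signs $\zeta_j$ of mean $m_tb_{t,j}u_j$ for the indices $j$ in that row. Finally the player chooses $y_{n+1}$. Then
$$\Pr\big(\exists t\le n+1:\ \|y_t-u\|^2<N/100\big)\le\sqrt{T+1}\,\exp(-N/11).$$

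*Proof.* Let $\Pr_0$ be the law under which $Z$ is unconditioned and all signs are fair. Put $\alpha=\Pr_0(|Z_1|\le3)\ge\exp(-0.003)$. The likelihood ratio is
$$\mathcal L=\alpha^{-N}\mathbf 1\{\|Z\|_\infty\le3\}\prod(1+m_tb_{t,j}u_j\zeta_j),$$
with one factor for each observed sign. Integrating out the signs in reverse order gives
$$\mathbb E_0\mathcal L^2\le\alpha^{-N}\prod_t(1+m_t^2)^{kd}\le\exp(0.013N).$$

Under $\Pr_0$, the player learns about $Z$ only through linear measurements. Given the history that determines $y_t$, the component of $Z$ orthogonal to $y_1,\dots,y_{t-1}$ is therefore still standard Gaussian. Let $\Pi$ project onto the orthogonal complement of $y_1,\dots,y_t$. Its rank is at least $N/2$, and $\|y_t-u\|^2\ge\|\Pi Z\|^2/9$. Markov's inequality gives
$$\Pr\nolimits_0\big(\|\Pi Z\|^2<0.09N\big)\le\exp(0.135N)\,\mathbb E_0\exp\big(-\tfrac32\|\Pi Z\|^2\big)\le\exp(0.135N)\,2^{-N/2}\le\exp(-N/5).$$
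By a union bound and Cauchy–Schwarz, the required probability is at most $\sqrt{(T+1)\exp(-0.187N)}$. ∎

## B Proofs of Section 5.1

Apply Assumption 5.1 with $D^\ell=L_\ell^{-1}\|\nabla_\ell f(X)\|_{(\ell)*}\mathrm{LMO}(\nabla_\ell f(X))$. This gives
$$\sum_\ell\|\nabla_\ell f(X)\|_{(\ell)*}^2/L_\ell\le2\big(f(X)-f^*\big). \tag{7}$$

**Proof of Lemma 5.7.** We first show that $\sigma_t^\ell\le s_t^\ell\le\chi\sigma_t^\ell$. Only the case of unknown levels with $\sigma=\sigma_t^\ell>0$ needs an argument. Let $U$ be the dual norm of one pair difference. Then $U\le2\sigma$, which gives the upper bound. Jensen's inequality over the second sample gives $\mathbb EU\ge\sigma/\kappa$. Hence $\Pr(U\ge\sigma/(2\kappa))\ge1/(4\kappa)$, and so $\Pr(s_t^\ell<\sigma)\le\exp(-\Lambda)$. The union over $t$ and $\ell$ has probability at most $\delta/4$.

Fix $\ell$. Let $b_t=1/s_t^\ell$ if $s_t^\ell>0$ and $s_t^\ell\ge\sigma_t^\ell$, and let $b_t=0$ otherwise. This number is determined before $G_t$ is drawn. Apply Lemma A.1 to
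$$Y_t=b_t^2\big(G_t^\ell-\nabla_\ell f(X_t)\big)/C_{2,\ell}.$$
The total failure probability over the layers is at most $\delta/2$.

The gradient $\nabla_\ell f(X_t)$ is constant during a window of layer $\ell$. For the local rule, this uses (5). The weighted mean in step 2 therefore has dual-norm error at most
$$\frac{C_{2,\ell}}{C_{1,\ell}V}\cdot6\sqrt{\Lambda V}=6\sqrt{\Lambda r_\ell/V}.$$
The single sample has error at most $s_{v^*}^\ell$. Thus $\|B_t^\ell-\nabla_\ell f(X_t)\|_{(\ell)*}\le e_t^\ell$, which gives the first inequality of the lemma. The second follows from $s_v^\ell\le\chi\sigma_v^\ell$.

If $a_t^\ell>0$, then
$$\langle\nabla_\ell f(X_t),\mathrm{LMO}(B_t^\ell)\rangle\le-\|B_t^\ell\|_{(\ell)*}+e_t^\ell=-a_t^\ell .$$
Assumption 5.1, applied to $f$ or to $f_\ell$, now gives the stated decreases. ∎

**Proof of Lemma 5.8.** Write $\epsilon=\epsilon_j$, and let $g_\ell$ be the dual norm of the $\ell$th gradient at the reported point. Let $u$ be the round of the preceding restart and $t$ the reporting round. Put $\pi_u=\epsilon^2/\bar L$, and $\pi_v=c(\epsilon,e_v)$ for $u<v\le t$. No move occurred in these rounds, so
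$$\sum_\ell(a_v^\ell)^2/L_\ell<\pi_{v-1}\quad(u<v\le t),\qquad\pi_t>\Delta=4^j\epsilon^2/\bar L .$$

Fix $\lambda=4^m\epsilon/\bar L$ with $0\le m<j$. Let $v\in(u,t]$ be the first round with $\pi_v>\epsilon\lambda$. Then
$$\sum_\ell\min\{\lambda L_\ell,e_v^\ell\}<\epsilon,\qquad\sum_\ell(a_v^\ell)^2/L_\ell<\epsilon\lambda .$$
Consider a layer with $\lambda L_\ell<g_\ell\le4\lambda L_\ell$.

- If $g_\ell\le4e_v^\ell$, then $g_\ell\le4\min\{\lambda L_\ell,e_v^\ell\}$.
- Otherwise $a_v^\ell\ge g_\ell/2$ by Lemma 5.7, so $g_\ell\le g_\ell^2/(\lambda L_\ell)\le4(a_v^\ell)^2/(\lambda L_\ell)$.

These layers therefore contribute at most $8\epsilon$ to $\Gamma$ for each of the $j$ values of $m$.

Layers with $g_\ell\le L_\ell\epsilon/\bar L$ contribute at most $\epsilon$. The remaining layers have $g_\ell>L_\ell\Delta/\epsilon$. Since $f$ never increases, (7) bounds their contribution by $(\epsilon/\Delta)\sum_\ell g_\ell^2/L_\ell\le2\epsilon$. ∎

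## C Proof of Theorem 5.3

Work on the event of Lemma 5.7, and let the target after round $t$ be $\epsilon_j$. By (7) and Cauchy–Schwarz, $\Gamma(X_1)\le\sqrt2\,\epsilon_0$. Together with Lemma 5.8, this gives
$$\Gamma(\hat X_t)\le\big(8(j-1)+3\big)\epsilon_{j-1}\le16j\epsilon_j. \tag{8}$$

Form a cutting of the first $t$ rounds from $0$, the restart rounds, and $t+1$. Let $\epsilon_{j_i}$ and $\pi_i$ be the target and the price just before round $t_i$. We have $\pi_i=c(\epsilon_{j_i},z)$ for some $z\le M\rho(J_i)$. For a nonempty gap this follows from Lemma 5.7, and for an empty gap we take $z=\infty$. Also $\pi_i\le\Delta$, because restart prices are below $\Delta$ and any larger price causes a restart. By (2),
$$c\Big(\frac{\epsilon_j}{2M},\rho(J_i)\Big)=M^{-2}c\Big(\frac{\epsilon_j}2,M\rho(J_i)\Big)\le\frac14\,4^{j_i-j}\pi_i .$$

If round $t_i\le t$ is a move, it decreases $f$ by at least $\pi_i/2$. The prices of such gaps thus sum to at most $2\Delta$. Every other gap either ends in a report or is the last gap, so there is at most one for each target. Hence
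$$\sum_ic\Big(\frac{\epsilon_j}{2M},\rho(J_i)\Big)\le\frac14\Big(2\Delta+\frac43\Delta\Big)<\Delta .$$
It follows that $\epsilon_j\le2M\mathcal E_t$.

Put $j_0=\lceil\log_4(t+1)\rceil$. If $j\le j_0$, then (8) is at most $32Mj_0\mathcal E_t$. If $j>j_0$, then $j\epsilon_j\le j_0\epsilon_{j_0}\le j_0\mathcal E_t$ by (4). Since $32M=192\chi\sqrt\Lambda$, the theorem follows. ∎

## D Proof of Theorem 5.4

**Step 1: Scales and blocks.** Choose a feasible $\epsilon\ge\mathcal E_T/2$ and a cutting that witnesses it. Define
$$\lambda_i=\frac{c(\epsilon,\rho(J_i))}\epsilon,\qquad h_{i\ell}=\min\{\lambda_iL_\ell,\rho_\ell(J_i)\},\qquad w_{i\ell}=\frac{h_{i\ell}}\epsilon,\qquad\mu_i=\max_{j\ge i}2^{i-j}\lambda_j .$$
Since $\sum_i\mu_i\le2\sum_i\lambda_i$, we have
$$\sum_\ell w_{i\ell}=1,\qquad h_{i\ell}\le\mu_iL_\ell,\qquad\mu_{i+1}\le2\mu_i,\qquad\epsilon\sum_i\mu_i\le2\Delta. \tag{9}$$

In layer $\ell$, put $\nu=\max\{r_\ell,T+1\}$ and choose $\nu$ disjoint groups of $d_\ell$ columns, indexed modulo $\nu$. Block $(i,\ell)$ consists of the entries in row $v$ and column group $v+i$, for $v=1,\dots,r_\ell$. It has $N_\ell=r_\ell d_\ell\ge N_0$ entries, and different blocks are disjoint. Within a block, different rows use disjoint columns. The singular values of a matrix supported on one block are therefore its row norms.

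Let $x^{i\ell}\in\mathbb R^{N_\ell}$ list the entries of $X^\ell$ in this block, multiplied by $\sqrt{d_\ell}/\mu_i$. Draw independent vectors $u^{i\ell}\in[-1,1]^{N_\ell}$ with the law in Lemma A.2.

**Step 2: The objective.** Define scalar functions by $\psi(0)=\omega(0)=0$ and
$$\psi'(x)=\min\{1,(2-|x|)_+\},\qquad\omega'(x)=5\,\mathrm{sign}(x)\big(1-\psi'(x)\big).$$
Then $|\psi|\le3/2$ and $\omega\ge0$. Put $\theta=1/100$. Fix a smooth nonincreasing $\gamma$ that equals $1$ on $(-\infty,\theta/2]$ and $0$ on $[\theta,\infty)$. Applying $\psi$ entrywise, set $Q_0=0$ and
$$q_{i\ell}=\frac{\|\psi(x^{i\ell})-u^{i\ell}\|_2^2}{N_\ell},\qquad Q_i=\sum_\ell w_{i\ell}q_{i\ell},$$
$$P_i=Q_i-\sum_\ell w_{i\ell}\frac{\|u^{i\ell}\|_2^2}{N_\ell}-7,\qquad R_i=\sum_\ell\frac{w_{i\ell}}{N_\ell}\sum_j\omega(x_j^{i\ell}).$$
Note that $P_i\in[-8,0]$, and that $P_i$ depends on $u^{i\ell}$ only through $\langle\psi(x^{i\ell}),u^{i\ell}\rangle$. Let $\beta=\beta_0/\sqrt k$, where the universal constant $\beta_0\le1/30$ is chosen below. Define
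$$f=\beta\epsilon\sum_{i=1}^K\mu_i\big[\gamma(Q_{i-1})P_i+R_i\big].$$
By (9), $f\ge-16\beta\Delta$. Since $f(0)\le0$, the initial gap is at most $\Delta$.

To check smoothness, consider a line $X+\tau D$. Let $\dot x^{i\ell}$ be the velocity of $x^{i\ell}$ along it, and put $z_i^2=\sum_\ell w_{i\ell}\|\dot x^{i\ell}\|_2^2/N_\ell$ and $z_0=0$. All first derivatives in $\tau$ are Lipschitz. Using $|\psi-u_j|\le5/2$ and Cauchy–Schwarz, we have almost everywhere
$$|Q_i'|=|P_i'|\le5z_i,\qquad|Q_i''|=|P_i''|\le7z_i^2,\qquad|R_i''|\le5z_i^2 .$$
So the second derivative of the $i$th bracket has modulus at most $C(z_{i-1}^2+z_i^2)$, for a universal $C$. By (9) and the disjointness of the blocks,
$$\Big|\frac{d^2f}{d\tau^2}\Big|\le3C\beta\sum_i\epsilon\mu_iz_i^2\le3C\beta\sum_\ell\frac{L_\ell}{r_\ell}\|D^\ell\|_F^2. \tag{10}$$
Choose $\beta_0\le1/(3C)$. Since $\|D^\ell\|_F^2\le r_\ell\|D^\ell\|_{\rm op}^2$, Assumption 5.1 holds.

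**Step 3: Large gradients.** Dropping superscripts, the partial derivative of $f$ in entry $j$ of block $(i,\ell)$ is
$$\frac{\beta h_{i\ell}}{r_\ell\sqrt{d_\ell}}\Big[2A_i\big(\psi(x_j)-u_j\big)\psi'(x_j)+\omega'(x_j)\Big],\qquad A_i=\gamma(Q_{i-1})+\frac{\mu_{i+1}}{\mu_i}\gamma'(Q_i)P_{i+1}. \tag{11}$$
The last term of $A_i$ is nonnegative, and it is absent for $i=K$.

Suppose $Q_K\ge\theta$, and let $i$ be the first index with $Q_i>\theta/2$. Then $A_i\ge1$. If $\omega'(x_j)\ne0$, then $|x_j|>1$, and $\psi(x_j)-u_j$ has the sign of $x_j$. The two terms in the bracket therefore never cancel. Its modulus is at least
$$2|\psi(x_j)-u_j|\psi'(x_j)+5\big(1-\psi'(x_j)\big)\ge2|\psi(x_j)-u_j|\ge\tfrac45\big(\psi(x_j)-u_j\big)^2 .$$
Test $\nabla_\ell f$ against the matrix supported on this block with entries $\pm1/\sqrt{d_\ell}$ of matching signs. That matrix has spectral norm $1$, so $\|\nabla_\ell f\|_{\rm nuc}\ge\frac45\beta h_{i\ell}q_{i\ell}$. Summing over $\ell$ gives
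$$Q_K(X)\ge\theta\quad\Longrightarrow\quad\Gamma(X)\ge\beta\epsilon/250. \tag{12}$$

**Step 4: The oracle.** At a point $X$, let $I$ be the largest $i\le K$ with $Q_{i-1}<\theta$. In round $t$, the oracle acts independently in each layer $\ell$. Write $\sigma=\sigma_t^\ell$ and put
$$m_t=\begin{cases}3\beta h_{I\ell}/\sigma&\text{if }0<h_{I\ell}\le\sigma,\\0&\text{otherwise,}\end{cases}\qquad b_j=-\gamma(Q_{I-1})\psi'(x_j^{I\ell}).$$
Choose a uniformly random row of block $(I,\ell)$. Fill its $d_\ell$ entries with $2\sigma\zeta_j/(3\sqrt{d_\ell})$, where the $\zeta_j$ are independent signs of mean $m_tb_ju_j^{I\ell}$. Let $\Xi$ be the resulting matrix, with zeros elsewhere. The oracle returns
$$G^\ell=\nabla_\ell f(X)+\Xi-\mathbb E\,\Xi ,$$
where the expectation is over the row and the signs.

This oracle is unbiased. Also $\|\Xi\|_{\rm nuc}=2\sigma/3$ and $\|\mathbb E\,\Xi\|_{\rm nuc}\le2\sigma m_t/3\le\sigma/3$. This completes the proof of property 1. The oracle depends on $t$ only through the noise levels.

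**Step 5: No link is solved early.** Call $(i,\ell)$ *early at time $t$* if $t\le t_i$ and $q_{i\ell}(X_t)<\theta$. Fix $(i,\ell)$, write $u=u^{i\ell}$, and condition on all other hidden vectors.

Consider a round $t<t_i$ at which no pair is early. Then $Q_j\ge\theta$ for every $j$ with $t_j\ge t$. In particular, $\gamma(Q_j)=\gamma'(Q_j)=0$ for all $j\ge i$, and $I\le i$ can be computed without $u$. By (11), the gradient depends on $u$ in only two places.

- The coefficient $A_{i-1}$ contains $P_i$, which involves only $\langle\psi(x^{i\ell}),u\rangle$.
- Block $(i,\ell)$ contains the term $-2\beta h_{i\ell}\gamma(Q_{i-1})\psi'(x_j)u_j/(r_\ell\sqrt{d_\ell})$.

If $I<i$, then $Q_{i-1}\ge\theta$ and the second term vanishes. If $I=i$, then $t>t_{i-1}$, so $t\in J_i$ and $h_{i\ell}\le\rho_\ell(J_i)\le\sigma_t^\ell$. The second term then equals $\mathbb E\,\Xi$ and cancels in $G^\ell$.

The oracle's answers can thus be generated from the observations in Lemma A.2. Take $n=t_i-1$ and $y_t=\psi(x^{i\ell}(X_t))$. For $t\in J_i$, use the values $m_t$ and $b_j$ of Step 4 with $I=i$, and otherwise put $m_t=0$. By the definition of $\rho_\ell$,
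$$k\sum_tm_t^2\le9k\beta^2r_\ell\le r_\ell/100 .$$

Let the player run the algorithm, always computing the answers as though $Q_j\ge\theta$ for every $j$ with $t_j\ge t$. This reproduces the true queries up to and including the first time any pair is early. By Lemma A.2, the probability that such a time exists and $(i,\ell)$ is early at it is at most $\sqrt{T+1}\exp(-N_0/11)$.

A union bound shows that some pair is ever early with probability at most
$$p(T+1)^{3/2}\exp(-N_0/11)\le1/10. \tag{13}$$
Otherwise $Q_K(X_t)\ge\theta$ for all $t\le t_K=T+1$, and (12) gives property 2. ∎

## E Proofs of Proposition 5.5 and Theorem 5.6

**Proof of Proposition 5.5(a).** Take a feasible $\epsilon$ and its cutting. Write $c_i=c(\epsilon,\rho(J_i))$ and $b_i=|J_i|$, and put
$$\Sigma_i=\sum_{t\in J_i}\sum_\ell\big(r_\ell L_\ell(\sigma_t^\ell)^2\big)^{1/3}.$$
For $b_i\ge1$, the power-mean inequality gives
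$$\rho_\ell(J_i)^{2/3}\le r_\ell^{1/3}b_i^{-4/3}\sum_{t\in J_i}(\sigma_t^\ell)^{2/3}.$$
Using $\min\{x,y\}\le x^{1/3}y^{2/3}$ in the definition of $c_i$, we get $\epsilon\le(c_i/\epsilon)^{1/3}b_i^{-4/3}\Sigma_i$. Equivalently, $\epsilon b_i\le c_i^{1/4}\Sigma_i^{3/4}$. Hölder's inequality now yields
$$\epsilon\sum_ib_i\le\Delta^{1/4}(TS_T)^{3/4}.$$
By (2), $K\epsilon^2\le\Delta\bar L$. As $K-1\le T$, this implies $\epsilon(K-1)\le\sqrt{T\Delta\bar L}$. Add the two bounds and use $K-1+\sum_ib_i=T$. ∎

**Proof of Proposition 5.5(b).** A gap with more than $\tau$ rounds contains a noiseless round of each layer, so its price is infinite. A cutting that witnesses feasibility therefore has $K\ge(T+1)/(\tau+1)$. By (2), $\mathcal E_T\le2\sqrt{\tau L\Delta/T}$. Together with part (a), this gives the upper bound.

For the lower bound, put $b^*=\sigma\sqrt{T/(L\Delta)}$. If $b^*<1$, then (4) suffices. Otherwise let $b=\min\{\tau,\lfloor b^*\rfloor\}$, and cut at all multiples of $b$ and of $\tau$. There are at most $3T/b$ gaps. Each lies within one phase and has fewer than $b$ rounds, so one layer has resolution at least $\sigma/\sqrt b$.

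The value $\epsilon=\sqrt{bL\Delta/(3T)}$ is at most $\sigma/\sqrt b$. Each gap therefore costs at most $\epsilon^2/L$, and $\epsilon$ is feasible. Since $\sqrt{b^*L\Delta/T}=(L\Delta\sigma^2/T)^{1/4}$, the claim follows. ∎

**Proof of Theorem 5.6.** Work on the event of Lemma 5.7. Put $\Delta_\ell=f_\ell(X_1^\ell)-\inf f_\ell$, so that $\sum_\ell\Delta_\ell\le\Delta$. Fix $\ell$, and let $g_i$ be the dual norm of its gradient during its $i$th window.

A window that ends in a step has $g_i\le a_t^\ell+2e_t^\ell\le3a_t^\ell$ at that step. The step thus decreases $f_\ell$ by at least $g_i^2/(18L_\ell)$. For a final unfinished window, apply (7) to $f_\ell$. Altogether,
$$\sum_ig_i^2\le18L_\ell\Delta_\ell .$$
By Cauchy–Schwarz, the pairs $(t,\ell)$ at which a step is taken contribute at most $\sum_\ell\sqrt{18TL_\ell\Delta_\ell}\le5\sqrt{T\Delta\bar L}$ to $\sum_t\Gamma(X_t)$.

Let $J$ be the set of rounds in window $i$ without a step, and suppose it is nonempty. All levels in $J$ are positive, since a zero level gives $e_t^\ell=0$ and forces a step. At the last round of $J$ we have $g_i<3e_t^\ell\le3M\rho_\ell(J)$. Hence
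$$\sum_{t\in J}\frac{g_i^4}{r_\ell L_\ell(\sigma_t^\ell)^2}\le\frac{9M^2g_i^2}{L_\ell}.$$
Summed over windows and layers, the right side is at most $162M^2\Delta$. By Hölder's inequality, the pairs without a step contribute at most $(162M^2\Delta)^{1/4}(TS_T)^{3/4}$. Since $(162\cdot36)^{1/4}<9$, dividing by $T$ proves (6).

For the converse, put $\Delta_\ell=\Delta(r_\ell L_\ell\bar\sigma_\ell^2)^{1/3}/S_T$. Consider layer $\ell$ alone, with budget $\Delta_\ell$. For large $T$, the integer $b=\lfloor\bar\sigma_\ell\sqrt{r_\ell T/(L_\ell\Delta_\ell)}\rfloor$ lies in $[r_\ell,T]$. Cutting at multiples of $b$ gives at most $2T/b$ gaps, each of resolution at least $\bar\sigma_\ell\sqrt{r_\ell/b}$. Therefore
$$\epsilon_\ell=\sqrt{\frac{bL_\ell\Delta_\ell}{2T}}\gtrsim\Big(\frac{r_\ell L_\ell\bar\sigma_\ell^2\Delta_\ell}T\Big)^{1/4}$$
is feasible for this layer.

Build independent one-layer instances as in Appendix D, keeping the same $N_0$, and add them. By the two-sided bound (10), $\nabla f_\ell$ is $(L_\ell/r_\ell)$-Lipschitz in the Frobenius norm. This implies (5), because $\|\cdot\|_{\rm nuc}\le\sqrt{r_\ell}\|\cdot\|_F\le r_\ell\|\cdot\|_{\rm op}$.

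For each layer, the other instances can be treated as part of the algorithm's randomness. By (13), each layer's bound fails with probability at most $1/(10p)$. So with probability at least $0.9$, every query and the output satisfy
$$\Gamma\gtrsim k^{-1/2}\sum_\ell\epsilon_\ell\gtrsim k^{-1/2}(\Delta/T)^{1/4}S_T^{3/4}.\qquad∎$$
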